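# Minimax Limits of the Ensemble Kalman Gain for Non-Gaussian Systems with Sparse Conditional Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Hou, Lawrence and Hero motivate their penalized ensemble Kalman filter by assuming that few pairs of variables in a non-Gaussian state are conditionally correlated. With $p$ variables, $n$ members and bounded degree, their squared error is of order $\log(p)/n$ per coordinate, but the proof uses a sparse inverse covariance. We determine how much of this rate survives under conditional assumptions alone, when the Kalman gain of a fully observed state is estimated from $n$ independent forecasts.

Under conditional uncorrelation, the minimax error is of order $\min(1,p/n)$. This holds even if every pair is conditionally uncorrelated and the Hessian of the log density is uniformly close to that of a standard Gaussian.

Under conditional independence the answer is different. Consider Markov random fields on an unknown graph of degree at most $d$, for fixed $d\ge3$, with sub-Gaussian coordinates and measurable interactions that satisfy a Dobrushin condition. For $n\le p\le n^{O(1)}$, the minimax error is $n^{-1+\Theta(1/\log\log n)}$. Thus the Gaussian exponent is attainable without smoothness or a parametric form, but no method comes within a power of $\log n$ of the Gaussian rate. The estimator for the upper bound uses exhaustive search.

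## 1 Introduction

An ensemble Kalman filter (EnKF) estimates its gain matrix from forecasts that are usually far fewer than the state variables. It therefore needs a structural assumption. The penalized EnKF (PEnKF) of Hou, Lawrence and Hero [1] starts from the assumption that

$$\operatorname{Cov}(x_i,x_j\mid x_{-(i,j)})=0 \tag{1}$$

for all but $s$ pairs, where $x_{-(i,j)}$ denotes the remaining variables. The authors stress that they assume neither Gaussianity nor conditional independence, and that the exceptional pairs are unknown. They identify (1) with a zero of the inverse covariance and apply the graphical lasso theory of [2]. For sub-Gaussian ensembles satisfying its regularity conditions, this bounds the sum of squared errors of the gain by $O((s+p)\log(p)/n)$.

The identification is valid for Gaussian states, but not in general [3]. This leaves open whether the rate can be reached under (1), perhaps by another algorithm, or at least under conditional independence. We answer both questions with upper and lower bounds. The results do not contradict the bound of [1] when the inverse covariance really is sparse.

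### Related Work

Non-asymptotic guarantees for ensemble updates have been obtained from a small effective dimension, an approximately sparse covariance, or weak coupling between blocks [4, 5]. Sparse precision estimators with a prescribed pattern have also been used [6].

For non-Gaussian Markov fields, the inverse covariance generally does not reflect the graph. For discrete variables, suitably augmented covariance matrices do [7]. Methods that learn continuous fields assume a parametric form [8] or smoothness [9].

For the Markov class considered here, the best earlier approach we know combines decay of correlations [10] with covariance thresholding [11]. It gives an error $n^{-\gamma}$, up to logarithms, with a fixed $\gamma<1$. We improve the exponent to $1-o(1)$ and find the order of the $o(1)$ term.

Two of our tools have close precedents. Carathéodory's theorem is used in [12] to reduce latent alphabets in a network while preserving the observed law exactly. The resulting alphabets grow with the network, whereas ours, which preserve only the covariance approximately, do not. Hiding one variable in the fine digits of another is used in [13] to prove the hardness of conditional independence testing. We also use the standard lemmas of Fano and Assouad [14].

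### Proposed Method

We show that the covariance of a weakly interacting field is nearly that of a field with few states per vertex. The influence of a vertex passes through successive spheres in the graph, each of which acts as a Hilbert–Schmidt operator. A product of many such operators is very close to having low rank. Our estimator fits the sample covariance by least squares over the finite-state fields.

For the lower bound, we construct a graph of degree three that carries many parameters from one edge into separate covariance entries. It does so with nearly the smallest attenuation that the low-rank argument permits.

#### Outline

Section 2 defines the problem and states the known inequalities that we use. Section 3 gives the results, and Section 4 constructs the two systems behind the lower bounds. Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Background

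We study one analysis step. The forecast members $x^1,\dots,x^n\in\mathbb R^p$ are independent and identically distributed with covariance $P$. Their sample covariance, with divisor $n-1$, is $S$. An estimator may be any function of these members.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The positive constants $c,C,n_0,p_0$ depend only on the fixed parameters $\varepsilon,d,\beta,\kappa$ below, and may change between lines.

### 2.1 Ensemble Kalman Filter

With observation operator $H$ and identity noise covariance, the gain is $K(P)=PH^T(HPH^T+I)^{-1}$. For $Q\succeq0$,

$$K(Q)-K(P)=(I-K(P)H)(Q-P)H^T(HQH^T+I)^{-1}.$$

Hence, whenever $\|H\|\le1$,

$$\|K(Q)-K(P)\|_F\le(1+\|P\|)\,\|Q-P\|_F. \tag{2}$$

When $H=I$, we also have

$$\|Q-P\|_F\le(1+\|P\|)(1+\|Q\|)\,\|K(Q)-K(P)\|_F. \tag{3}$$

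For a class $\mathcal P$ of forecast laws, take $H=I$ and define the minimax error per coordinate as

$$\mathcal R(\mathcal P)=\inf_{\hat K}\ \sup_{\mathcal P}\ \frac1p\,\mathrm E\|\hat K-K(P)\|_F^2 .$$

Suppose $\|P\|\le C$ throughout the class. Given $\hat K$, choose $0\preceq Q\preceq CI$ with $K(Q)$ closest to $\hat K$. By (3), the error of $Q$ is at most a constant times that of $\hat K$. Lower bounds for the covariance therefore give lower bounds for the gain.

### 2.2 Two Forms of Conditional Sparsity

**Conditional uncorrelation.** The class $\mathcal U(\varepsilon)$ consists of the smooth densities $e^{-V}$ on $\mathbb R^p$ such that

$$(1-\varepsilon)I\preceq\nabla^2V\preceq(1+\varepsilon)I$$

everywhere, and (1) holds for every pair and every value of the conditioning variables. In the notation of [1], $s=0$.

**Conditional independence.** Take a graph on $\{1,\dots,p\}$ of maximum degree at most $d$. A *model* assigns to each vertex a Polish space $\Omega_i$, a probability measure $\nu_i$ on it, and a measurable function $x_i:\Omega_i\to\mathbb R$. It also assigns a measurable potential $\phi_\Gamma$ to each clique $\Gamma$ with at least two vertices. The potentials must satisfy

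$$\max_i\sum_{\Gamma\ni i}(|\Gamma|-1)\sup|\phi_\Gamma|\le\beta<1. \tag{4}$$

The configuration $\omega$ has law

$$\mu(d\omega)\ \propto\ \exp\Big(\sum_\Gamma\phi_\Gamma(\omega_\Gamma)\Big)\prod_i\nu_i(d\omega_i),$$

and the state vector is $x=(x_i(\omega_i))_i$. A model is *bounded* if $|x_i|\le1$ for all $i$.

The class $\mathcal M(d,\beta,\kappa)$ consists of the laws obtained, over all such graphs, when $\Omega_i=\mathbb R$, each $x_i$ is the identity, and $\int e^{x^2/\kappa}\nu_i(dx)\le2$. Non-adjacent variables are conditionally independent given the rest. In particular, (1) holds with $s\le dp/2$.

### 2.3 Dobrushin's Condition

In any model, the conditional law of $\omega_i$ given the rest has density at most $e^2$ with respect to $\nu_i$. For $j\ne i$, put $J_{ij}=\sum_{\Gamma\ni i,j}\sup|\phi_\Gamma|$, and put $J_{ii}=0$.

Changing $\omega_j$ changes the exponent of this conditional law by at most $2J_{ij}$. Along the linear interpolation of the two exponents, the probability of any event has derivative at most $J_{ij}$, by Cauchy–Schwarz. Thus $J$ is a Dobrushin interdependence matrix for total variation. It is symmetric, with row sums at most $\beta$. We use two known consequences, (F1) and (F2), and one classical fact.

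**(F1) Poincaré inequality [15].** For every $f\in L^2(\mu)$,

$$\operatorname{Var}f\le(1-\beta)^{-1}\sum_i\mathrm E\operatorname{Var}(f\mid\omega_{-i}).$$

**(F2) Hanson–Wright inequality.** In a bounded model of any dimension, with $\bar x=x-\mathrm Ex$,

$$\Pr\big(|\bar x^TA\bar x-\mathrm E\,\bar x^TA\bar x|\ge t\big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\|A\|_F^2},\frac t{\|A\|}\Big\}\Big).$$

Indeed, Paulin [16] proves under this Dobrushin condition that Talagrand's convex distance satisfies $\mathrm E\exp(c\,d_T(\omega,E)^2)\le1/\mu(E)$ for every event $E$. This gives dimension-free sub-Gaussian concentration for convex Lipschitz functions of $x\in[-1,1]^p$. Adamczak [17] proves that such concentration implies the displayed inequality.

**(F3) Richter–Tchakaloff theorem [18].** Given a probability measure and $N$ integrable functions, some probability measure with at most $N+1$ atoms gives each function the same integral.

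Applying (F1) to linear functions shows that $\|P\|\le C$, both in bounded models and in $\mathcal M(d,\beta,\kappa)$.

## 3 Minimax Limits under Conditional Sparsity

### 3.1 Implications on the Kalman Gain Matrix

Assumption (1) by itself allows no improvement in rate over the sample covariance.

**Theorem 1.** *Fix $0<\varepsilon\le1/2$. For $p\ge p_0$ and $n\ge2$,*

$$c\min(1,p/n)\le\mathcal R(\mathcal U(\varepsilon))\le C\min(1,p/n).$$

*The ordinary EnKF gain $K(S)$ attains the upper bound.*

These laws are strongly log-concave, and hence sub-Gaussian. Even so, every method needs $n/p\to\infty$ to be uniformly consistent over the class. Conditional independence with weak interactions is much more useful.

**Theorem 2.** *Fix $d\ge3$, $0<\beta<1$ and $\kappa\ge3$. For $n_0\le n\le p$,*

$$n^{-1+c/\log\log n}\le\mathcal R(\mathcal M(d,\beta,\kappa))\le n^{-1+C/\log\log n}\log p .$$

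*The upper bound requires no knowledge of the graph, and it also holds for every $H$ with $\|H\|\le1$. The lower bound holds even for a known graph of degree three, with pair potentials and standard normal $\nu_i$.*

If $p$ is at most a fixed power of $n$, the factor $\log p$ can be absorbed into the exponent. The minimax error then exceeds $\log(p)/n$ by more than any power of $\log n$, and by less than any power of $n$. This is true however small the fixed interaction strength $\beta$ is.

The upper bound rests on an approximation theorem whose alphabet size does not depend on $p$.

**Theorem 3.** *Fix $d\ge3$ and $0<\beta<1$, and let $n\ge n_0$. For every bounded model with covariance $P$, there is a bounded model on the same graph, with at most $n^{C/\log\log n}$ states per vertex, whose covariance $P'$ satisfies $\|P-P'\|_F^2\le p/n$.*

### 3.2 Implications on Localization

A fixed taper cannot estimate the covariance at the rate in Theorem 2, even if it is chosen with knowledge of $P$. Consider the zero-field Ising model on a balanced binary tree with $p\ge n$ vertices and coupling $\beta/3$. It belongs to $\mathcal M(3,\beta,3)$, and $P_{ij}=\rho^{\operatorname{dist}(i,j)}$ with $\rho=\tanh(\beta/3)$.

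For $i\ne j$ we have $\operatorname{Var}S_{ij}\ge(1-\rho^2)/n$. Any non-random weight $t$ satisfies

$$\mathrm E(tS_{ij}-P_{ij})^2=t^2\operatorname{Var}S_{ij}+(1-t)^2P_{ij}^2\ge\tfrac12\min(\operatorname{Var}S_{ij},P_{ij}^2).$$

For large $n$, each row has at least $n^c$ off-diagonal entries with $P_{ij}^2\ge1/n$. The covariance error per coordinate is therefore at least $cn^{-1+c}$.

### 3.3 The Estimator and Its Computational Cost

Lemma 5 in the Appendix derives from Theorem 3 a finite set $\mathcal N$ that approximates the covariances of all bounded models, on all graphs of degree at most $d$. The estimator has three steps.

1. Set $T=\sqrt{2\kappa\log n}$. Clip every ensemble entry to $[-T,T]$, divide by $T$, and form the sample covariance $S_T$.
2. Choose $\hat Q\in\mathcal N$ to minimize $\|S_T-\hat Q\|_F$.
3. Return the gain $K(T^2\hat Q)$.

Step 2 searches a set of exponential size. The estimator establishes the statistical limit, and we make no claim that it is practical.

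## 4 Examples

### 4.1 A Conditionally Uncorrelated System

Let $\varphi$ be the standard normal density and let $h(u)=\cos u-e^{-1/2}$. The function $h$ is even and has mean zero under $\varphi$. Fix a small $\eta>0$ and a symmetric $k\times k$ matrix $M$ with zero diagonal and $\|M\|\le\eta$.

Draw $g\sim N(0,I+M)$. Then, independently over $j$, draw $u_j$ and then $v_j$ from the conditional densities

$$\varphi(u_j)\big(1+\eta\,h(u_j)\sin g_j\big)\qquad\text{and}\qquad\varphi(v_j)\big(1+\eta\,h(u_j)\sin v_j\big).$$

The state is $x=(u,v)$, and $g$ is discarded.

**Lemma 1.** *If $\eta$ is small enough in terms of $\varepsilon$, the law of $x$ belongs to $\mathcal U(\varepsilon)$. For $i\ne j$, $\operatorname{Cov}(v_i,v_j)=c_\eta\sinh M_{ij}$, where $c_\eta>0$ depends only on $\eta$.*

The dependence is carried by the magnitudes of the $u_j$. Their signs remain symmetric, so conditional covariances do not detect it.

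### 4.2 A Markov System with Many Parameters per Vertex

Now fix $\eta=\beta/3$. A *noisy copy* of an element $y$ of a finite set $\Omega$ takes the value $z\in\Omega$ with probability

$$\frac{1+\eta\,\mathbf 1\{z=y\}}{|\Omega|+\eta}.$$

If $\chi$ has average zero on $\Omega$, its expectation at the copy is $\eta\chi(y)/(|\Omega|+\eta)$.

A *network* is a directed acyclic graph with one root. The state of each other vertex consists of independent noisy copies, one per parent, of a function of that parent's state. The denominator above does not depend on $y$. Hence each edge contributes one pair potential bounded by $\eta$, and there are no other interactions.

For $w\in\{\pm1\}^m$ and $\alpha\subseteq\{1,\dots,m\}$, write $\chi_\alpha(w)=\prod_{i\in\alpha}w_i$.

**Lemma 2.** *Let $m$ be a power of two. There is a network with root $w\in\{\pm1\}^m$, at most $14\cdot2^m$ vertices, and an output vertex $y_\alpha\in\{\pm1\}$ for each $\alpha$, such that*

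$$\mathrm E[y_\alpha\mid w]=c_\alpha\chi_\alpha(w),\qquad e^{-Cm\log(2m)}\le c_\alpha\le1.$$

*The root has degree two, the outputs have degree one, and all degrees are at most three.*

We will join the roots of two such networks by one edge. Its potential controls about $4^m$ covariances between the two sets of outputs, using only $O(2^m)$ vertices. These covariances can reach the noise level $n^{-1/2}$ as long as $m\log m\le c\log n$. This gives the factor $n^{c/\log\log n}$ in Theorem 2.

## 5 Discussion

Zeros of the inverse covariance, conditional uncorrelation and conditional independence coincide for Gaussian states. In the non-Gaussian classes studied here, they have different statistical consequences. The assumption stated in [1] cannot by itself support a small ensemble. Conditional independence with Dobrushin interactions can, at a cost of $n^{\Theta(1/\log\log n)}$ over the Gaussian rate in polynomial dimension.

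We have not matched the two constants in the exponent, or found an efficient estimator. The lower bound in Theorem 2 uses rapidly varying potentials and graphs with rapidly growing neighborhoods. It does not rule out better rates for uniformly smooth potentials or on lattices. Our results also concern independent forecasts, and do not address the dependence between members that repeated assimilation creates.

## Appendix

### A. Conditional Uncorrelation

**Proof of Lemma 1.** Write the joint density of $(g,x)$ as $e^{-U}$. Its Hessian $\nabla^2U$ is $(I+M)^{-1}\oplus I$ plus a matrix that is block diagonal in the triples $(g_j,u_j,v_j)$. Each block has norm $O(\eta)$, uniformly in its arguments. Thus $\|\nabla^2U-I\|\le\varepsilon$ for small $\eta$.

Let $e^{-V}$ be the density of $x$. The function $U-(1-\varepsilon)\|x\|^2/2$ is jointly convex, and marginals of log-concave functions are log-concave [19]. Hence $\nabla^2V\succeq(1-\varepsilon)I$. Differentiating under the integral gives the other bound:

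$$\nabla^2V=\mathrm E[\nabla_x^2U\mid x]-\operatorname{Cov}(\nabla_xU\mid x)\preceq(1+\varepsilon)I.$$

The density of $x$ is even in each $u_j$ separately, so (1) holds for every pair containing some $u_j$. Given $u$, the $v_j$ are independent, so (1) also holds for the remaining pairs.

Finally,

$$\mathrm E[v_j\mid u,g]=\eta e^{-1/2}h(u_j),\qquad \mathrm E[h(u_j)\mid g]=\eta\Big(\int h^2\varphi\Big)\sin g_j .$$

Since $\mathrm E\sin g_j=0$ and $\mathrm E[\sin g_i\sin g_j]=e^{-1}\sinh M_{ij}$, the covariance formula holds with $c_\eta=\eta^4e^{-2}(\int h^2\varphi)^2$. ∎

**Proof of Theorem 1.** Strong log-concavity gives $\|P\|\le2$ and bounded fourth central moments [19]. Thus $\mathrm E\|S-P\|_F^2\le Cp^2/n$. Both $K(S)$ and $K(P)$ lie between $0$ and $I$, so their squared Frobenius distance is also at most $p$. With (2), this proves the upper bound.

For the lower bound, take $k=\lfloor p/2\rfloor$, and append an independent standard normal coordinate if $p$ is odd. Put $N=k(k-1)/2$. By the standard norm bound for random sign matrices, at least half of the $2^N$ symmetric sign matrices $B$ with zero diagonal have $\|B\|\le C\sqrt k$.

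By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most $2^Ne^{-N/8}$ sign patterns. Greedy selection therefore gives at least $e^{N/8}/2$ matrices with this norm bound, any two of which differ in at least $N/4$ positions.

Use these in Lemma 1 with $M=aB$, where $a=c_1\min(k^{-1/2},n^{-1/2})$ and $c_1$ is small. Then $\|M\|\le\eta$, and the resulting covariances have squared Frobenius separation at least $cNa^2$.

The transition from $g$ to $x$ does not depend on $M$. The Kullback–Leibler divergence of the ensemble law from the one with $M=0$ is therefore at most

$$\tfrac n2\big(\operatorname{tr}M-\log\det(I+M)\big)\le\tfrac n2\|M\|_F^2\le c_1^2N .$$

For small $c_1$ and large $p$, Fano's lemma shows that every covariance estimator has worst-case squared error at least $cNa^2\ge cp\min(1,p/n)$. Apply (3). ∎

### B. Approximation by Finite Models

All models in this part are bounded. For symmetric $A$, let $F_A=\bar x^TA\bar x$. As a function of $\omega_i$, it equals

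$$A_{ii}\bar x_i^2+2\bar x_i\sum_{j\ne i}A_{ij}\bar x_j+\text{constant}.$$

Since $\|P\|\le C$, (F1) gives

$$\operatorname{Var}F_A\le C\|A\|_F^2. \tag{5}$$

Fix an integer $L\ge3$ and put $b=d^L$. The ball $B_v=\{i:\operatorname{dist}(i,v)<L\}$ has at most $b$ vertices. Let $\mathcal F_v$ be the set of monomials $1,x_i,x_ix_j$ with $i,j\in B_v$. It has at most $3b^2$ elements. For $f\in\mathcal F_v$, define

$$Z_v[f]=\int f\exp\Big(\sum_{\Gamma\cap B_v\ne\emptyset}\phi_\Gamma\Big)\prod_{i\in B_v}\nu_i(d\omega_i).$$

This is a function of the states at distance exactly $L$ from $v$, which we call the boundary states. By (4), $Z_v[1]\ge e^{-b}$.

**Lemma 3.** *For every integer $r\ge1$, we can replace $\nu_v$ by a probability measure with at most $3b^2Lr$ atoms so that each $Z_v[f]$, $f\in\mathcal F_v$, changes by at most $2e^br^{-(L-2)/2}$, uniformly in the boundary states.*

**Proof.** Let $\Lambda_l$ be the set of vertices at distance $l$ from $v$. Put $\mathcal H_l=L^2(\prod_{i\in\Lambda_l}\nu_i)$, interpreted as $\mathbb R$ if $\Lambda_l$ is empty. A clique whose nearest vertex to $v$ lies in $\Lambda_{l-1}$ is contained in $\Lambda_{l-1}\cup\Lambda_l$.

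Fix $f$. For $1\le l\le L$, let $k_l(\omega_{\Lambda_{l-1}},\omega_{\Lambda_l})$ be the product of $e^{\phi_\Gamma}$ over these cliques, multiplied by the factors of $f$ located in $\Lambda_{l-1}$. Then $|k_l|\le e^{|\Lambda_{l-1}|}$.

For $2\le l\le L-1$, let $T_l:\mathcal H_l\to\mathcal H_{l-1}$ be the integral operator with kernel $k_l$. These operators do not involve $\nu_v$, and

$$Z_v[f]=\int\big\langle k_1(\omega_v,\cdot),\ T_2\cdots T_{L-1}\,k_L(\cdot,\omega_{\Lambda_L})\big\rangle_{\mathcal H_1}\,\nu_v(d\omega_v). \tag{6}$$

The Hilbert–Schmidt norm of $T_l$ is at most $e^{|\Lambda_{l-1}|}$. Removing its $r$ largest singular components leaves an operator $R_l$ with $\|R_l\|\le e^{|\Lambda_{l-1}|}r^{-1/2}$. By telescoping, $T_2\cdots T_{L-1}-R_2\cdots R_{L-1}$ has rank at most $(L-2)r$.

The integrand in (6) is therefore of the form

$$\sum_{a=1}^{(L-2)r}\psi_{f,a}(\omega_v)\,\zeta_{f,a}(\omega_{\Lambda_L})+\text{remainder}.$$

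The $\psi_{f,a}$ are bounded and measurable. Since $\sum_{l<L}|\Lambda_l|\le b$, the remainder is at most $e^br^{-(L-2)/2}$ in absolute value, for every $\omega_v$ and every boundary state.

Use (F3) to preserve the integrals of all the $\psi_{f,a}$. This needs at most $3b^2(L-2)r+1$ atoms, and only the integrals of the remainders change. ∎

The next lemma shows that these local errors do not accumulate faster than $\sqrt p$.

**Lemma 4.** *Let $W$ be a set of vertices at mutual distances greater than $2L$. Suppose two bounded models differ only in the measures $\nu_v,\nu_v'$ for $v\in W$. If $|Z_v'[f]-Z_v[f]|\le\delta$ for all $v\in W$, all $f\in\mathcal F_v$ and all boundary states, then*

$$\|P'-P\|_F\le C\delta e^{2b}\sqrt p .$$

**Proof.** Interpolate by $\nu_v^t=(1-t)\nu_v+t\nu_v'$. Every intermediate model satisfies (4). Fix $0<t<1$, and take all expectations in the corresponding model.

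The function $g_v=d(\nu_v'-\nu_v)/d\nu_v^t$ is bounded. For symmetric $A$ with $\|A\|_F=1$, differentiation gives

$$\frac d{dt}\langle A,P_t\rangle=\sum_{v\in W}\operatorname{Cov}(F_A,g_v).$$

The derivative of the centering contributes nothing because $\mathrm E\bar x=0$.

Let $\mathrm E_v$ and $\operatorname{Cov}_v$ be conditional on all states outside $B_v$. The only vertex of $W$ in $B_v$ is $v$. Hence, for $f\in\mathcal F_v$,

$$|\mathrm E_v[fg_v]|=\frac{|Z_v'[f]-Z_v[f]|}{Z_v^t[1]}\le\delta e^b=:\delta_1. \tag{7}$$

By the law of total covariance, the derivative equals

$$\operatorname{Cov}\Big(F_A,\sum_v\mathrm E_vg_v\Big)+\sum_v\mathrm E\operatorname{Cov}_v(F_A,g_v). \tag{8}$$

The functions $\mathrm E_vg_v$ are bounded by $\delta_1$ and depend on disjoint sets of vertices. By (F1), their sum has variance at most $Cp\delta_1^2$. By (5), the first term of (8) is then at most $C\delta_1\sqrt p$ in absolute value.

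For the second term, (7) gives $|\operatorname{Cov}_v(f,g_v)|\le C\delta_1$ when $f=\bar x_i$ or $f=\bar x_i\bar x_j$ with $i,j\in B_v$. Let $A_i$ denote row $i$ of $A$. Using $\|P_t\|\le C$,

$$\begin{aligned}
\mathrm E|\operatorname{Cov}_v(F_A,g_v)|&\le C\delta_1\sum_{i\in B_v}\Big(\sum_{j\in B_v}|A_{ij}|+\mathrm E\Big|\sum_{j\notin B_v}A_{ij}\bar x_j\Big|\Big)\\
&\le C\delta_1\sqrt b\sum_{i\in B_v}\|A_i\|.
\end{aligned}$$

The balls are disjoint, so the sum over $v$ is at most $C\delta_1\sqrt{bp}$. Integrate over $t$, use $\sqrt b\le e^b$, and take the supremum over $A$. ∎

**Proof of Theorem 3.** Greedy coloring divides the vertices into at most $d^{2L+1}=db^2$ classes, each with mutual distances greater than $2L$. Process the classes one at a time, applying Lemma 3 in the current model at every vertex of the class. The potentials never change, so (4) continues to hold.

At the end, each $\nu_i$ has at most $3b^2Lr$ atoms. By Lemma 4, the total change in covariance is at most

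$$Cb^2e^{3b}r^{-(L-2)/2}\sqrt p .$$

Take $L=\lfloor\log\log n/\log d\rfloor$ and $r=\lceil n^{8/(L-2)}\rceil$. Then $b\le\log n$, and for large $n$ the change is at most $C(\log n)^2n^{-1}\sqrt p\le\sqrt{p/n}$. Also $3b^2Lr\le n^{C/\log\log n}$. Restrict each $\Omega_i$ to its atoms. ∎

**Lemma 5.** *For $n_0\le n\le p$, there is a set $\mathcal N$ of covariances of bounded models such that*

$$\log|\mathcal N|\le p\,n^{C/\log\log n}\log p,$$

*and the covariance of every bounded model is within Frobenius distance $2\sqrt{p/n}$ of $\mathcal N$.*

**Proof.** Let $D\le n^{C/\log\log n}$ be the alphabet size from Theorem 3. Label the states at each vertex by $1,\dots,D$, padding with states of zero weight, value and potential. On a given graph, such a model is specified by $N\le CpD^{d+1}$ numbers in $[-1,1]$. These are the weights $\nu_i(a)$, the values $x_i(a)$, and the values of the potentials. The admissible parameters form a convex set.

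On this set, each partial derivative of $\mathrm Ex_i$ or $\mathrm Ex_ix_j$ is bounded by a constant. For values and potentials this is immediate. For a weight $\nu_v(a)$, it follows because the partition function with $\nu_v$ replaced by the point mass at $a$ is at most $e^2$ times the original one.

Two parameter vectors within $\delta$ in each entry therefore have covariances within $CpN\delta$ in Frobenius norm. Divide $[-1,1]^N$ into cubes of side $\delta=1/(pNn)$, and choose one admissible model from each cube that contains one. There are at most $p^{dp}$ graphs, so

$$\log|\mathcal N|\le dp\log p+N\log(2pNn).$$

Theorem 3 and the triangle inequality finish the proof. ∎

**Proof of the upper bound in Theorem 2.** Write $x=x'+x''$, where $x'$ is $x$ clipped to $[-T,T]$. The sub-Gaussian assumption gives

$$\mathrm E[(x_i'')^2\mid x_{-i}]\le Ce^{-T^2/(2\kappa)}=C/n.$$

By (F1), $\|\operatorname{Cov}x''\|\le C/n$ and $\|\operatorname{Cov}x'\|\le C$. Cauchy–Schwarz then gives $\|P-\operatorname{Cov}x'\|\le C/\sqrt n$. The vector $x'/T$ comes from a bounded model, and its covariance $Q$ satisfies

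$$\|P-T^2Q\|_F^2\le Cp/n. \tag{9}$$

Choose $Q_0\in\mathcal N$ within $2\sqrt{p/n}$ of $Q$, and put $A=\hat Q-Q_0$. The definition of $\hat Q$ implies

$$\|A\|_F^2\le2\langle A,S_T-Q_0\rangle\le2\langle A,S_T-Q\rangle+4\sqrt{p/n}\,\|A\|_F .$$

If $\|A\|_F\ge8\sqrt{p/n}$, it follows that

$$\langle A,S_T-Q\rangle\ge\|A\|_F^2/4. \tag{10}$$

Now fix a deterministic $A\in\mathcal N-Q_0$, so that $\|A\|\le C$. The $n$ clipped and scaled members together form a bounded model on $n$ disjoint copies of the graph. The variable $\langle A,S_T\rangle$ is a quadratic form in its centered state, with matrix

$$\frac1{n-1}\Big(I_n-\frac1n\mathbf 1\mathbf 1^T\Big)\otimes A.$$

This matrix has squared Frobenius norm $\|A\|_F^2/(n-1)$ and spectral norm at most $C/n$. By (F2), event (10) has probability at most $2e^{-cn\|A\|_F^2}$. A union bound gives

$$\Pr(\|\hat Q-Q_0\|_F\ge t)\le2|\mathcal N|e^{-cnt^2}\qquad\text{for }t\ge8\sqrt{p/n}.$$

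Integrating yields $\mathrm E\|\hat Q-Q\|_F^2\le C(p+\log|\mathcal N|)/n$. Combine this with (9), Lemma 5 and (2). The factor $T^4=O(\log^2n)$ is absorbed into $n^{C/\log\log n}$. ∎

### C. The Lower Bound for Markov Fields

**Proof of Lemma 2.** Put $\rho=\eta/(2+\eta)$, the attenuation of a noisy copy of a sign. For $m=1$, give the root two children, which are noisy copies of the signs $1$ and $w_1$. Both coefficients equal $\rho$.

To pass from $m$ to $2m$, write $w=(w',w'')$ and proceed as follows.

1. Give the root two children that are noisy copies of $w'$ and $w''$. Use each as the root of a network of order $m$.
2. Below each output of these two networks, grow a complete binary tree of noisy copies of depth $m$. Index its $2^m$ leaves by the subsets of $\{1,\dots,m\}$.
3. For $\alpha=(\alpha',\alpha'')$, take leaf $\alpha''$ below output $\alpha'$ of the first network, and leaf $\alpha'$ below output $\alpha''$ of the second. Give them a common child whose state consists of a noisy copy of each.
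4. Let $y_\alpha$ be a noisy copy of the product of the two signs held by that child.

The degrees are as stated. Given $w$, the two halves are independent. Hence $\mathrm E[y_\alpha\mid w]=c_\alpha\chi_\alpha(w)$, with

$$c_\alpha\ge\rho^{2m+3}\Big(\frac\eta{2^m+\eta}\Big)^2c_{\alpha'}c_{\alpha''}.$$

Thus $\ell(m)=\max_\alpha\log(1/c_\alpha)$ satisfies $\ell(2m)\le2\ell(m)+Cm$, which gives $\ell(m)\le Cm\log(2m)$.

The number of vertices satisfies $N(1)=3$ and $N(2m)\le2N(m)+7\cdot4^m$. So $N(2)\le34$, and induction from $m=2$ gives $N(m)\le14\cdot2^m$. ∎

**Proof of the lower bound in Theorem 2.** We first treat a family with hidden states, and then encode those states in the observed variables.

*Step 1: the family.* Let $m$ be the largest power of two not exceeding $c_1\log n/\log\log n$, where $c_1$ is small. Using the coefficients of Lemma 2, set

$$D=2^m,\qquad c_*=\min_\alpha c_\alpha,\qquad\tau=\frac{\eta c_*}{4D^2},\qquad\sigma=\frac1{16\sqrt n},\qquad\theta_{\alpha\gamma}=\frac\sigma{\tau^2c_\alpha c_\gamma}.$$

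From now on, $\alpha$ and $\gamma$ range over non-empty subsets. For small $c_1$ and large $n$, we have $30D\le n$ and

$$\sum_{\alpha,\gamma}\theta_{\alpha\gamma}\le e^{Cm\log(2m)}n^{-1/2}\le\eta/2 .$$

Take two copies of the network. For a sign array $M=(M_{\alpha\gamma})$, give their roots the joint probabilities

$$D^{-2}\Big(1+\sum_{\alpha,\gamma}\theta_{\alpha\gamma}M_{\alpha\gamma}\chi_\alpha(w)\chi_\gamma(w')\Big).$$

Attach to $y_\alpha$ a readout sign $a_\alpha$ with conditional probabilities $(1+\tau a_\alpha y_\alpha)/2$. Attach $a'_\gamma$ to $y'_\gamma$ in the same way.

This block has at most $30D$ vertices and degree at most three. Relative to uniform measures on its states, it has only pair potentials, each bounded by $\eta$. It therefore satisfies (4). Each root is marginally uniform, so orthogonality of the characters gives

$$\mathrm Ea_\alpha=\mathrm Ea'_\gamma=0,\qquad\mathrm E[a_\alpha a'_\gamma]=\sigma M_{\alpha\gamma}.$$

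Use $\lfloor p/(30D)\rfloor$ independent blocks, each with its own sign array, and add isolated vertices to reach $p$. We write $M$ for the collection of arrays.

At a readout vertex, let $s_i$ be its sign. At every other vertex, append an independent uniform sign $s_i$ to the state. For now, observe only $x_i=s_i|g_i|$, where the $g_i$ are independent standard normal variables. The covariance $P_M$ equals $(2/\pi)\operatorname{Cov}(s)+(1-2/\pi)I$, so $\|P_M\|\le C$. Its entry for the readouts $(\alpha,\gamma)$ of a block is $(2/\pi)\sigma M_{\alpha\gamma}$.

*Step 2: each sign is hard to estimate.* The only informative data in a block are $(a,a')$. Their density with respect to the uniform measure is at least $(1-\tau)^{2D}\ge1/2$. Flipping $M_{\alpha\gamma}$ changes this density by $\pm2\theta_{\alpha\gamma}G_\alpha(a)G_\gamma(a')$, where

$$G_\alpha(a)=\mathrm E\Big[\chi_\alpha(w)\prod_{\xi\ne\emptyset}(1+\tau a_\xi y_\xi)\Big]$$

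is computed in one network with a uniform root.

Expand the product. The constant term contributes zero, and the linear terms contribute $\tau c_\alpha a_\alpha$. The other terms contribute at most $e^{\tau D}-1-\tau D\le(\tau D)^2\le\tau c_*$ in absolute value. Thus $|G_\alpha|\le2\tau c_\alpha$, and the density changes by at most $8\sigma$.

The $\chi^2$ divergence between the two laws of one member is therefore at most $128\sigma^2=1/(2n)$. For the whole ensemble, the Kullback–Leibler divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

By Assouad's argument, under uniform $M$ every estimator has mean squared error at least $c\sigma^2$ in each of these covariance entries. There are $(D-1)^2$ entries per block. Summing and using (3), every gain estimator satisfies

$$\frac1p\,\mathrm E_M\mathrm E\|\hat K-K(P_M)\|_F^2\ge\frac{cD}n\ge n^{-1+c/\log\log n}. \tag{11}$$

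*Step 3: removing the hidden states.* Let $\Omega_i$ be the finite state space at vertex $i$. Half of its elements have $s_i=1$. For a large integer $N$, cut $\mathbb R$ into $N|\Omega_i|$ intervals of equal standard normal probability.

Independently at each vertex, choose a uniformly random labeling $\pi_i$ of these intervals by $\Omega_i$, subject to two constraints. Each state labels exactly $N$ intervals, and these lie on the half-line given by its sign. Define

$$\mu_{M,\pi}(dx)\ \propto\ \exp\Big(\sum_{ij}\phi_{ij}\big(\pi_i(x_i),\pi_j(x_j)\big)\Big)\prod_i\varphi(x_i)\,dx_i ,$$

where the sum is over edges and the $\phi_{ij}$ are the potentials from Step 1.

This law belongs to $\mathcal M(3,\beta,3)$, and its graph does not depend on $M$ or $\pi$. To sample it, draw the finite configuration $\omega$ as in Step 1. Then, at each vertex, pick one of the $N$ intervals labeled $\omega_i$ uniformly, and draw from the normal law restricted to that interval.

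Compare the resulting ensemble, averaged over $\pi$, with the ensemble of Step 1. Condition on the $n$ finite configurations. In either experiment, the probability that two members fall in the same interval at some vertex is at most $pn^2/N$. Given that this does not happen, symmetry makes the intervals uniform among distinct choices with the prescribed signs, in both experiments. The total variation distance between the two ensemble laws therefore tends to zero as $N\to\infty$.

For a given labeling, the first two moments of $x_i$ conditional on $\omega_i$ are averages over $N$ intervals sampled without replacement from a half-line. Their variances over $\pi$ are $O(1/N)$, and their means are the corresponding half-normal moments. The coordinates are independent given $\omega$ and $\pi$, so the covariance of $\mu_{M,\pi}$ converges in probability to $P_M$.

Finally, projecting $\hat K$ onto $\{K:0\preceq K\preceq I\}$ cannot increase its error, so we may assume that the loss is bounded. Keep $n$ and $p$ fixed and let $N\to\infty$. The error of $\hat K$ averaged over $(M,\pi)$ converges to the left side of (11). Its worst-case error over $\mathcal M(d,\beta,\kappa)$ is at least each of these averages, which proves the lower bound. ∎

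## References

1. E. Hou, E. Lawrence, A. O. Hero. Penalized ensemble Kalman filters for high dimensional non-linear systems. arXiv:1610.00195.
2. P. Ravikumar, M. J. Wainwright, G. Raskutti, B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electron. J. Stat.* 5, 2011.
3. K. Baba, R. Shibata, M. Sibuya. Partial correlation and conditional correlation as measures of conditional independence. *Aust. N. Z. J. Stat.* 46, 2004.
4. O. Al-Ghattas, D. Sanz-Alonso. Non-asymptotic analysis of ensemble Kalman updates: effective dimension and localization. arXiv:2208.03246.
5. X. Cheng, D. Sanz-Alonso, N. Waniorek. Time-uniform accuracy of ensemble Kalman filters with localization. arXiv:2609.23927.
6. C. Derrickson, A. Montoison, V. Rao, C. J. Geoga, M. Anitescu. Fast nonparametric estimation of sparse precision matrices with a priori sparsity structure. arXiv:2611.03462.
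7. P.-L. Loh, M. J. Wainwright. Structure estimation for discrete graphical models: generalized covariance matrices and their inverses. *Ann. Statist.* 41, 2013.
8. A. Shah, D. Shah, G. W. Wornell. On learning continuous pairwise Markov random fields. arXiv:2010.15031.
9. H. Liu, M. Xu, H. Gu, A. Gupta, J. Lafferty, L. Wasserman. Forest density estimation. *J. Mach. Learn. Res.* 12, 2011.
10. H. Föllmer. A covariance estimate for Gibbs measures. *J. Funct. Anal.* 46, 1982.
11. P. J. Bickel, E. Levina. Covariance regularization by thresholding. *Ann. Statist.* 36, 2008.
12. D. Rosset, N. Gisin, E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. *Quantum Inf. Comput.* 18, 2018.
13. R. D. Shah, J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48, 2020.
14. A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.
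15. L. Wu. Poincaré and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. *Ann. Probab.* 34, 2006.
16. D. Paulin. The convex distance inequality for dependent random variables, with applications to the stochastic travelling salesman and other problems. *Electron. J. Probab.* 19, 2014.
17. R. Adamczak. A note on the Hanson–Wright inequality for random vectors with dependencies. *Electron. Commun. Probab.* 20, 2015.
18. C. Bayer, J. Teichmann. The proof of Tchakaloff's theorem. *Proc. Amer. Math. Soc.* 134, 2006.
19. H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22, 1976.
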